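# Optimal prediction sets from distance profiles of random objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance profiles yield conformal prediction sets for responses in general metric spaces. We determine how small such sets can be in high dimensions. For spaces with $p$ degrees of freedom and regular profiles, the least expected volume over all measurable rules based on the distances to polynomially many observations is given, up to a factor $e^{o(p)}$, by an explicit integral of profile cumulants. For objects with $p$ independent and identically distributed components this produces a staircase in the sample size $n$. If $p^{m-1}\ll n\ll p^m$, the optimum exceeds the volume of the highest density set by the factor $\exp\{p\Delta_m+o(p)\}$, where $\Delta_m$ is the value of a maximum entropy problem. We also find the exact transition between consecutive steps. A conformal set without tuning parameters attains every step. Away from the transitions, no data-dependent set does better unless it separates profiles that agree up to sampling error. Finally, we compute the volume exponent of the profile score of Zhou and Müller, which never falls below the second step.

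## 1 Introduction

Conformal prediction (Vovk et al., 2005) converts any conformity score into a set $\hat C$ that contains a new response $Y$ with prescribed probability,
$$\mathbb P(Y\in\hat C)\ge 1-\alpha. \tag{1}$$
Because (1) holds for every score, scores must be compared through the size of their sets. For Euclidean responses the benchmark is the highest density set, which density-based scores approach in fixed dimension (Lei et al., 2013; Izbicki et al., 2022).

For responses in a metric space one wants methods that use only distances. The distance profile of a point is the law of its distance to a random response (Dubey et al., 2024). Zhou and Müller (2024) accept a point when its profile resembles those of the data, as measured by an average transport cost that stands in for the density. They proved asymptotic conditional validity, studied size by simulation, and asked how their score would compare with future ones. The expected local radius (Qiu et al., 2026) and the half-mass radius (Cholaquidis et al., 2026) are later scores that are also functions of the profile. To our knowledge, the smallest size achievable by such scores has not been determined.

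In fixed dimension the lower tail of a profile reveals the density (Qiu et al., 2026, Proposition 2). Objects such as networks, however, have many degrees of freedom. Distances then concentrate (Hall et al., 2005), and only the nearly Gaussian bulk of a profile is observed. We determine what this bulk is worth for prediction.

There are four contributions. First, we give a formula for the optimal expected volume in general metric spaces. Second, we evaluate it for product laws in every regime $n\to\infty$. Third, we construct a conformal set that attains the steps of the resulting staircase, and prove a matching lower bound for data-dependent sets. Fourth, we locate existing scores on the staircase.

Several ideas come from earlier work. Expected volume is a type II error (Tibshirani et al., 2026), and we analyse it with Edgeworth expansions (Petrov, 1975) and the argument of Stein's lemma (Dembo and Zeitouni, 1998). Polynomial thresholds for successive degrees or moments are known in kernel regression (Ghorbani et al., 2021) and kernel two-sample testing (Yan and Zhang, 2023), and Biroli and Mézard (2024) study kernel density estimates with exponentially many observations. Those results do not concern volumes. Two supporting propositions use the methods of Barvinok (2016) and Barvinok and Barvinok (2021). The biased coin in our second lower bound resembles that of Alweiss et al. (2021).

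Section 2 sets up the problem and Section 3 gives the optimal volume. Conformal sets are treated in Section 4 and existing scores in Section 5. Section 6 discusses the scope of the results. All proofs are in the Supplement.

## 2 Distance profiles and their cumulants

Limits are taken as $p\to\infty$ with $\alpha\in(0,1)$ fixed. Positive constants $c,C$ may change from line to line. We write $a\ll b$ for $a/b\to0$, $\tilde O$ for bounds up to powers of $\log p$, and $Qg=\int g\,dQ$. Kullback–Leibler divergence and Wasserstein distances are denoted by $\mathrm{KL}$ and $W_q$.

For each $p$, let $(\mathcal M,d)$ be a separable metric space with $d^2\le p$. It carries the law $P$ of the response $Y$ and a probability measure $\nu$ that measures volume. The training data $Z_1,\dots,Z_n$ are independent copies of $Y$. The profile of $y\in\mathcal M$ and its estimate are
$$F_y(t)=\mathbb P\{d(y,Y)\le t\},\qquad \hat F_y(t)=\frac1n\sum_{i=1}^n 1\{d(y,Z_i)\le t\}.$$
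The *profile cumulant* $\kappa_k(y)$ is the $k$th cumulant of $D_y=d^2(y,Y)$. Its estimate $\hat\kappa_k(y)$ is the $k$th cumulant of the empirical law of the $d^2(y,Z_i)$.

A *profile rule* is a Borel set $\mathcal A\subset\mathbb R^n$, which may depend on $P$ and $\nu$ but not on the training data. It produces the set
$$C_{\mathcal A}=\{y:(d(y,Z_1),\dots,d(y,Z_n))\in\mathcal A\}.$$
This includes thresholding any measurable function of $\hat F_y$, and our upper bounds are attained by rules of that form. The best profile volume and the oracle volume are
$$V_n=\inf\{\mathbb E\,\nu(C_{\mathcal A}):\mathbb P(Y\in C_{\mathcal A})\ge1-\alpha\},\qquad V^*=\inf\{\nu(C):P(C)\ge1-\alpha\}.$$

We use the following assumptions, with constants independent of $p$ and $y$.

**(A1)** $\mathbb E e^{tD_y}\ne0$ for all complex $t$ with $|t|\le t_0$.

**(A2)** $|\mathbb E e^{iuD_y}|\le(1+u^2)^{-cp}$ for all real $u$.

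**(A3)** $P$ has a $\nu$-density bounded by $e^{Lp}$.

Assumptions (A1) and (A2) involve only the profiles. They say that a squared distance behaves like a sum of about $p$ weakly dependent continuous terms.

For examples, let $(S,\rho)$ be a convex body or a closed connected Riemannian manifold, of positive dimension and diameter at most one, with normalized volume $\nu_0$. Put
$$\mathcal M=S^p,\qquad d^2(y,z)=\sum_{j=1}^p\rho^2(y_j,z_j),\qquad \nu=\nu_0^{\otimes p}. \tag{2}$$
The choice $S=[0,1]$ gives weighted networks with the Frobenius metric, and spheres give collections of directions.

**Proposition 1.** *In the space (2), let $P$ have density proportional to $\exp\{\sum_j u_j(y_j)+\sum_{i<j}w_{ij}(y_i,y_j)\}$, with continuous $u_j,w_{ij}$. Suppose that the log density is $L$-Lipschitz in each coordinate, the interaction graph has bounded degree, and $\max_j\sum_{i\ne j}\|w_{ij}\|_\infty\le\beta<1$. Then (A1)–(A3) hold.*

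## 3 The optimal volume

### 3.1 General metric spaces

Fix an integer $J\ge3$ and define
$$\mathcal K(\omega,y)=\mathrm{KL}\big\{N(\kappa_1(\omega),\kappa_2(\omega))\,\big\|\,N(\kappa_1(y),\kappa_2(y))\big\}+\sum_{k=3}^J\frac{\{\kappa_k(\omega)-\kappa_k(y)\}^2}{2\,k!\,\kappa_2(\omega)^k},$$
$$v_n(\omega)=\int e^{-n\mathcal K(\omega,y)}\,\nu(dy).$$
Let $q_n(a)$ be the $a$-quantile of $v_n(Y)$.

**Theorem 1.** *Assume (A1)–(A3) and $c_0p\le n\le p^{J-1}$ for some $c_0>0$. For each fixed $0<\eta<\min(\alpha,1-\alpha)$,*
$$e^{-o(p)}\,q_n(1-\alpha-\eta)\le V_n\le e^{o(p)}\,q_n(1-\alpha+\eta).$$
*In particular, if $p^{-1}\log v_n(Y)$ converges in probability to a constant, then $p^{-1}\log V_n$ has the same limit.*

Every cumulant is $O(p)$, so a difference of order $p$ in the $k$th one contributes about $np^{2-k}$ to $n\mathcal K$. It can affect the volume exponent only when $n$ is at least of order $p^{k-1}$. This is a factor $p$ more than is needed to estimate $\kappa_k(y)/p$ at a single point.

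### 3.2 Independent components

From now on the space is (2) and $P=P_0^{\otimes p}$, where $P_0=f\nu_0$ and $\log f$ is Lipschitz. Let $\tau_k(s)$ be the $k$th cumulant of $\rho^2(s,X)$ for $X\sim P_0$, and put $\bar\tau_k=P_0\tau_k$. Then $\kappa_k(y)=\sum_j\tau_k(y_j)$.

Write $h(Q)=-\mathrm{KL}(Q\|\nu_0)$ for entropy. The law of large numbers for $\log f$ gives $\log V^*=p\,h(P_0)+o(p)$.

Let $\mathcal Q_m$ be the set of laws $Q$ on $S$ with $Q\tau_k=\bar\tau_k$ for all $k\le m$. Put
$$I_2(a)=\mathrm{KL}\{N(0,\bar\tau_2)\|N(0,a)\},\qquad I_k(a)=\frac{(a-\bar\tau_k)^2}{2\,k!\,\bar\tau_2^{\,k}}\quad(k\ge3),$$
$$\Delta_m(\gamma)=\max_{Q\in\mathcal Q_m}\{h(Q)-h(P_0)-\gamma I_{m+1}(Q\tau_{m+1})\},\qquad \Delta_m=\Delta_m(0).$$
As $\gamma$ goes from $0$ to $\infty$, $\Delta_m(\gamma)$ decreases continuously from $\Delta_m$ to $\Delta_{m+1}$.

**Theorem 2.** *Let $m\ge1$, $n\gg p^{m-1}$ and $n/p^m\to\gamma\in[0,\infty)$. Then*
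$$\frac1p\log\frac{V_n}{V^*}\to\Delta_m(\gamma).$$
*If $\log n/\log p\to\infty$, the limit is zero.*

Every sequence $n\to\infty$ has a subsequence in one of these regimes. The next result describes the heights of the steps.

**Proposition 2.** *We have $0\le\Delta_m\le Cm^{-c}$, with constants depending only on $S$ and the Lipschitz constant of $\log f$. For $S=[0,1]$ and $m\ge2$:*

*a) $\Delta_m>0$ unless $\log f$ is a polynomial of degree at most $m$.*

*b) There is an $f$ with $1$-Lipschitz logarithm for which $\Delta_m\ge cm^{-5}$.*

On the cube, a non-polynomial log density therefore gives infinitely many strict steps, and no polynomial sample size reaches the oracle exponent. To come within $e^{\epsilon p}$ of the oracle for all $1$-Lipschitz log densities, $\log n/\log p$ must grow as a power of $1/\epsilon$, and a suitable power suffices.

## 4 Conformal inference with profile cumulants

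The rules of Section 3 may use $P$. The following procedure needs only distances. It is a tolerance box in the spirit of Wald (1943).

**Algorithm 1.** The input is the level $\alpha$, training data $Z_1,\dots,Z_n$ and calibration data $Y_1,\dots,Y_n$.

1. For $k\ge1$ put $r_k=\lfloor\alpha(n+1)/\{2k(k+1)\}\rfloor$.
2. If $r_k\ge1$, let $\hat J_k$ be the closed interval from the $r_k$th smallest to the $r_k$th largest of $\hat\kappa_k(Y_1),\dots,\hat\kappa_k(Y_n)$. Otherwise let $\hat J_k=\mathbb R$.
3. Return $\hat C=\{y:\hat\kappa_k(y)\in\hat J_k\text{ for all }k\}$.

We also consider the larger set $\hat C_m=\{y:\operatorname{dist}(\hat\kappa_k(y),\hat J_k)\le\sqrt p\text{ for }k\le m\}$. The *volume exponent* of a set is $\mathcal E(C)=p^{-1}\log\{\nu(C)/V^*\}$.

**Theorem 3.** *For i.i.d. data in any separable metric space, $\hat C$ satisfies (1). In the setting of Section 3.2, whenever $n\gg p^{m-1}$,*
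$$\mathcal E(\hat C)\le\mathcal E(\hat C_m)\le\Delta_m+o_P(1).$$

Theorem 2 leaves open whether a data-dependent rule could do better, or whether typical volumes could be much smaller than expected ones. Some restriction on such rules is necessary. Distances to sufficiently many known points can identify $y$, and then every set is a data-dependent function of those distances.

Our restriction is that a rule should not separate profiles that agree up to sampling error, which has order $n^{-1/2}$ in $W_1$. Define the set of *twins* of $\omega$ by
$$\mathcal T(\omega)=\{y:\ W_1(\hat F_y,\hat F_\omega)\le n^{-1/2}\log n,\ \ W_\infty(\hat F_y,\hat F_\omega)\le\log n\}.$$
Let $\tilde C$ depend in any way on $P$ and on data independent of $Y$. We call it *stable* if, for some $c>0$,
$$\mathbb P\{\mathcal T(Y)\subset\tilde C\mid\text{data}\}\ge c$$
with probability tending to one. For a score that is $\hat L$-Lipschitz in $\hat F_y$ with respect to $W_1$, it suffices that the score of $Y$ lie $\hat Ln^{-1/2}\log n$ below the threshold with conditional probability at least $c$.

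**Theorem 4.** *Let $p^{m-1+\eta}\le n\le p^{m-\eta}$ for some $m\ge1$ and $\eta>0$. Then $\mathcal E(\mathcal T(Y))\to\Delta_m$ in probability. Every stable set satisfies*
$$\mathcal E(\tilde C)\ge\Delta_m-o_P(1).$$
*The set $\hat C_m$ is stable and attains this bound.*

The difficulty is that the $(m+1)$th cumulant can be estimated accurately at any fixed point in this range of $n$. We show that permuting a small fraction of the coordinates of a point hides a wrong value of that cumulant from the given sample. Permutations leave the population profile unchanged but can steer the empirical one.

Euclidean predictors can be included by localization. Suppose that the predictor has a density bounded below on $[0,1]^r$ and that the conditional laws satisfy $\|P_x-P_{x'}\|_{\rm TV}\le p^a|x-x'|$. Apply Algorithm 1 to the $2n$ nearest neighbours of $x$ among $N\gg n^{r+1}p^{ar}$ observations. These lie within $O_P\{(n/N)^{1/r}\}$ of $x$, so the law of their responses is within $o(1)$ of $P_x^{\otimes2n}$ in total variation. Conditional coverage at $x$ is thus at least $1-\alpha-o(1)$, and the volume bound of Theorem 3 applies when $P_x$ is as in Section 3.2.

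## 5 Comparison with existing scores

Call $\tilde C$ *monotone* if $\omega\in\tilde C$ and $d(y,Z_i)\le d(\omega,Z_i)$ for all $i$ imply $y\in\tilde C$. This covers transport ranks, nearest neighbour radii, expected local radii, half-mass radii and density estimates with decreasing kernels.

Without predictors, the conditional profile score of Zhou and Müller ranks points by the cost
$$\frac1n\sum_{j=1}^nW_1(\hat F_y,\hat F_{Z_j}).$$
Let $\hat C_{\rm CPS}$ be the split conformal set for this cost, with $n$ calibration points.

Put $\sigma^2=\operatorname{Var}_{P_0}\tau_1$ and $b_\alpha=\{\frac\pi2(\mathbb E|z+G|)^2-1\}^{1/2}$, where $G$ is standard normal and $z$ is its $(1-\alpha/2)$-quantile.

**Theorem 5.** *Assume $\sigma>0$.*

*a) Let $\log n=o(p)$. Every monotone set whose coverage given the data is bounded away from zero, with probability tending to one, satisfies $\mathcal E(\tilde C)\ge\Delta_1-o_P(1)$.*

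*b) If $n\gg p$, then $\mathcal E(\hat C_{\rm CPS})$ converges in probability to*
$$\max\big\{h(Q)-h(P_0):\ Q\in\mathcal Q_1,\ \big|\sqrt{Q\tau_2}-\sqrt{\bar\tau_2}\big|\le b_\alpha\sigma\big\}\in[\Delta_2,\Delta_1].$$

For an example, take a bimodal $f$ on $[0,1]$ with mean $1/2$ and variance $1/12$, concentrated near $1/2\pm1/\sqrt{12}$. The uniform law lies in $\mathcal Q_2$. Hence the sets in Theorem 5 occupy a fraction $e^{-o(p)}$ of the whole cube, although $V^*=e^{p\,h(P_0)+o(p)}$ and $-h(P_0)$ can be arbitrarily large. Algorithm 1 comes within any factor $e^{\epsilon p}$ of $V^*$ with polynomially many observations.

## 6 Discussion

The principle of Zhou and Müller, to accept points with typical profiles, attains the optimal steps when typicality is checked one cumulant at a time. A single transport cost loses the higher cumulants because their effects are smaller by powers of $p$.

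The results have three limitations. They determine volumes only up to factors $e^{o(p)}$. Theorem 1 allows general spaces and dependence, but the explicit staircase and the volume bounds of Theorems 3–5 are proved for identically distributed independent components. At $n\asymp p^m$ we know the optimal expected volume of profile rules, but not the optimum among stable data-dependent sets.

The lower bounds concern profile methods. A method that exploits known coordinates and a model is not subject to them.

## Supplement: Proofs

### S1 Two lemmas on profiles

We use Carathéodory's inequality: if $\sum_{k\ge1}a_kw^k$ has real part at most $M$ on the unit disc, then $|a_k|\le2M$.

By (A1), $\log\mathbb Ee^{tD_y}$ is analytic for $|t|<t_0$, with real part at most $t_0p$. Together with (A2) near $u=0$, this gives
$$|\kappa_k(y)|\le C^kk!\,p,\qquad \kappa_2(y)\ge cp. \tag{3}$$

**Lemma 1.** *For fixed $k$ and $B$, all $y$ and $0<a\le Bp$,*
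$$\mathbb P\{|\hat\kappa_k(y)-\kappa_k(y)|>a\}\le C\exp(-cna^2/p^k).$$

*Proof.* The bound $\log\mathbb Ee^{t(D_y-\kappa_1(y))}\le Cpt^2$ follows from (3) for small real $t$, and from $D_y\le p$ otherwise. Thus $U=(D_y-\kappa_1(y))/\sqrt p$ is uniformly sub-Gaussian, and $|U|\le\sqrt p$. This settles $k=1$.

For $j\ge2$ and $|\lambda|\le cp^{1-j/2}$ we have $|\lambda U^j|\le cU^2$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives $\mathbb E\exp\{\lambda(U^j-\mathbb EU^j)\}\le e^{C\lambda^2}$.

Put $t=ap^{-k/2}\le Bp^{1-k/2}$, and apply Chernoff's bound with $\lambda$ a small multiple of $t$. For any fixed $c'>0$, the first $k$ empirical moments of $U$ are within $c't$ of their means, except with probability $Ce^{-cnt^2}$. Cumulants are polynomials in moments, hence Lipschitz on bounded sets. ∎

Let $\mathbb P_y$ be the law of $(d(y,Z_i))_{i\le n}$.

**Lemma 2.** *Under the conditions of Theorem 1 there are an integer $N\ge J$ and permutation invariant sets $\mathcal A_\omega\subset\mathbb R^n$ such that, uniformly in $\omega$ and $y$:*

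*(i) $\mathbb P_y(\mathcal A_\omega)\to1$ if $\max_{k\le N}|\kappa_k(y)-\kappa_k(\omega)|\le p^{-J}$.*

*(ii) For fixed $A$, if $n\mathcal K(\omega,y)\le Ap$, then $d\mathbb P_y/d\mathbb P_\omega=\exp\{-n\mathcal K(\omega,y)+o(p)\}$ uniformly on $\mathcal A_\omega$.*

*(iii) If $n\mathcal K(\omega,y)\ge p$, then $\mathbb P_y(\mathcal A_\omega)\le Ce^{-cn\mathcal K(\omega,y)}$.*

*Proof.* Standardize squared distances as $x=(D-\kappa_1(\omega))/\sqrt{\kappa_2(\omega)}$. Let $g_y$ be the density of the standardized $D_y$. Write its cumulant generating function as $\zeta^2/2+R_y(\zeta)$, where $R_y(\zeta)=\sum_k\lambda_k(y)\zeta^k/k!$.

Put $b_k=\lambda_k(y)-\lambda_k(\omega)$ and $\delta=\sqrt{p/n}$. We have $\lambda_1(\omega)=\lambda_2(\omega)=0$, and by (3),
$$|\lambda_k(y)|\le C^kk!\,p^{1-k/2}\quad(k\ge3),\qquad \mathcal K(\omega,y)\asymp\sum_{k\le J}b_k^2.$$

*Local expansion.* Suppose that $|\lambda_1(y)|+|\lambda_2(y)|=O(p^{-1/6})$ and $|x|=O(\sqrt{\log p})$. In the Fourier inversion formula for $g_y(x)$, frequencies $|v|>\log p$ contribute $O(e^{-c\log^2p})$ by (A2). Move the remaining segment from $\operatorname{Re}\zeta=0$ to $\operatorname{Re}\zeta=x$. The connecting segments contribute the same order. With $\phi$ the standard normal density,
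$$\frac{g_y(x)}{\phi(x)}=\int_{|v|\le\log p}e^{R_y(x+iv)}\phi(v)\,dv+O(e^{-c\log^2p}). \tag{4}$$

Here $R_y=\tilde O(p^{-1/6})$. Truncate the series $R_y$, the exponential and then the logarithm at large fixed orders. Since $\int(x+iv)^k\phi(v)\,dv$ is the Hermite polynomial $H_k(x)$, we obtain
$$\log\{g_y(x)/\phi(x)\}=\Pi(\lambda(y),x)+O(p^{-2J}). \tag{5}$$
The function $\Pi$ is a polynomial in $x$ and finitely many $\lambda_k$, and depends only on $J$. It vanishes at $\lambda=0$ and has linear part $\sum_k\lambda_kH_k(x)/k!$. Let $N\ge J$ bound its degree in $x$.

*The sets.* Let $\mathcal R=[-C\sqrt{\log p},C\sqrt{\log p}]$. By sub-Gaussianity we can choose $C$ so that $\int_{\mathcal R^c}g_y\le p^{-3J}$ for large $p$ whenever $\lambda_1(y)=O(1)$. Let $\mathcal A_\omega$ consist of the samples for which all $x_i\in\mathcal R$ and the first $N$ empirical moments are within $\delta p^{-1/4}=n^{-1/2}p^{1/4}$ of those of $g_\omega$.

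Chebyshev's inequality and a union bound give (i).

For (iii), choose $k\le J$ maximizing $|b_k|$, so that $|b_k|\ge c\delta$. On $\mathcal A_\omega$ the standardized empirical cumulants are within $o(\delta)$ of those of $\omega$. Hence $|\hat\kappa_k(y)-\kappa_k(y)|>|\kappa_k(y)-\kappa_k(\omega)|/2$, and Lemma 1 applies.

*Part (ii) for $n\ge p^{4/3}$.* Now $\delta\le p^{-1/6}$. We have $b_k=O(\delta)$ for $k\le J$, and $b_k=O(\delta p^{-1/2})$ for each fixed $k>J$.

By (5), on $\mathcal R$ the function $l=\log(g_y/g_\omega)$ is a polynomial up to an error $o(\delta^2)$. Its coefficients differ from those of $\sum_{k\le J}b_kH_k/k!$ by $O(\delta p^{-1/6})$. On $\mathcal A_\omega$ it follows that
$$\sum_il(x_i)=n\int_{\mathcal R}l\,g_\omega+o(n\delta^2).$$
Also $\sup_{\mathcal R}|l|\to0$ and $\int_{\mathcal R}(e^l-1)g_\omega=o(\delta^2)$. The moments of $g_\omega$ tend to the normal ones, so
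$$\int_{\mathcal R}l\,g_\omega=-\frac12\int_{\mathcal R}l^2g_\omega+o(\delta^2)=-\sum_{k\le J}\frac{b_k^2}{2\,k!}+o(\delta^2)=-\mathcal K(\omega,y)+o(\delta^2).$$
Since $n\delta^2=p$, this proves (ii).

*Part (ii) for $n<p^{4/3}$.* Here $\lambda_1(y)=O(1)$ because $n\ge c_0p$. Apply (4) with $y$ in the role of $\omega$. On $\mathcal R$, it shows that $g_y$ is the normal density with the same mean and variance, multiplied by $1+\tilde O(p^{-1/2})$. The same holds for $g_\omega$. These factors change the log likelihood ratio by $o(p)$.

The normal log ratio is quadratic with coefficients $O(\delta)$. On $\mathcal A_\omega$ its sum is therefore $-n$ times the first term of $\mathcal K$, up to $o(p)$. The other terms of $n\mathcal K$ are $O(n/p)=o(p)$. ∎

### S2 Proof of Theorem 1

For a rule $\mathcal A$, the coverage is $\int\mathbb P_y(\mathcal A)P(dy)$ and the expected volume is $\int\mathbb P_y(\mathcal A)\nu(dy)$. By (A3),
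$$V_n\ge(1-\alpha)e^{-Lp}. \tag{6}$$

Let $\mathcal A$ have coverage at least $1-\alpha$. The set where $v_n<q_n(1-\alpha-\eta)$ has probability at most $1-\alpha-\eta$. So some $\omega$ outside it has $\mathbb P_\omega(\mathcal A)\ge\eta/2$. By Lemma 2(i) and (ii), whenever $n\mathcal K(\omega,y)\le Ap$,
$$\mathbb P_y(\mathcal A)\ge\mathbb P_y(\mathcal A\cap\mathcal A_\omega)\ge e^{-n\mathcal K(\omega,y)-o(p)}.$$
Integration gives $q_n(1-\alpha-\eta)\le e^{o(p)}V_n+e^{-Ap}$. For $A>L$ the last term is absorbed by (6).

For the upper bound, let $\mathcal G=\{v_n\le q_n(1-\alpha+\eta)\}$. Divide the range of $(\kappa_1,\dots,\kappa_N)$ into cubes of side $p^{-J}$. There are $p^{O(1)}$ of them. For each cube reached by $\mathcal G$, pick one corresponding $\omega\in\mathcal G$, and let $\mathcal A$ be the union of these $\mathcal A_\omega$.

By Lemma 2(i), the coverage exceeds $1-\alpha$ for large $p$. By (ii) and (iii), for every fixed $A\ge1$,
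$$V_n\le p^{O(1)}\{e^{o(p)}q_n(1-\alpha+\eta)+Ce^{-cAp}\}.$$
For $cA>L$ the last term is again absorbed by (6). ∎

### S3 Proof of Proposition 1

The log density has oscillation at most $Lp$, which gives (A3).

For (A2), condition on the coordinates outside an independent set of at least $cp$ vertices. The remaining coordinates are independent and have uniformly Lipschitz densities. Let $\varphi$ be the characteristic function of $\rho^2(s,X)$ for one of them.

Use polar coordinates about $s$, up to the boundary or the cut locus. Each ray contributes an integral $\int_0^Re^{iur^2}a(r)\,dr$ with $a$ uniformly bounded and Lipschitz. Van der Corput's lemma gives $|\varphi(u)|\le C|u|^{-1/2}$. Iterating $1-|\varphi(2u)|^2\le4(1-|\varphi(u)|^2)$ then yields
$$|\varphi(u)|\le(1+u^2)^{-c}\quad\text{for all }u. \tag{7}$$
Multiplying these bounds proves (A2).

For (A1) we adapt the induction of Barvinok and Barvinok (2021). Choose $\Theta\in(0,\pi/2)$ with $t_0=\Theta-\beta\tan\Theta>0$. For a set $\Lambda$ of coordinates and bounded functions $\chi_j$ with $|\operatorname{Im}\chi_j|\le t_0$, consider the complex measure with density $\exp(\sum\chi_j+\sum w_{ij})$ on $S^\Lambda$. We claim that its mass is nonzero, and that each normalized one-coordinate marginal has imaginary part of total variation at most $\tan\Theta$.

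The claim is trivial for empty $\Lambda$. Otherwise fix $j\in\Lambda$ and a value $s$ of that coordinate. Switch on the fields $w_{ij}(\cdot,s)$ linearly on $\Lambda\setminus\{j\}$. The logarithmic derivative of the mass is the sum of their marginal integrals. By induction, the argument of the mass changes by at most $\beta\tan\Theta$.

The $j$th marginal is therefore a nonzero multiple of $e^{i\psi}\mu$, with $\mu$ a probability measure and $|\psi|\le\Theta$. Thus $R=|\mu e^{i\psi}|\ge\cos\Theta$. After rotating $\psi$ so that $\mu e^{i\psi}=R$, we have $(\mu|\sin\psi|)^2+R^2\le1$. The imaginary variation is at most $\sqrt{1-R^2}/R\le\tan\Theta$, which proves the claim. Taking $\chi_j=u_j+t\rho^2(y_j,\cdot)$ gives (A1). ∎

### S4 Proof of Proposition 2

Since $P_0\in\mathcal Q_m$, we have $\Delta_m\ge0$. Put $K_s(t)=\log\int e^{-t\rho^2(s,\cdot)}dP_0$.

Balls of radius $a\le1$ have mass of order $a^{\dim S}$. So for real $r>-1$, the mean of $\rho^2(s,\cdot)$ under the law proportional to $e^{-r\rho^2(s,\cdot)}P_0$ is at most $C/(1+r)$. The integral defining $K_s$ therefore has positive real part on a sector $|\arg(1+t)|<c\pi/2$, with $c\le1$. There $K_s$ is analytic and $\operatorname{Re}K_s\le1$.

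The map $t(w)=\{(1+w)/(1-w)\}^c-1$ sends the unit disc onto this sector. The Taylor coefficients of $K_s(t(w))$ are at most $2$ in modulus, and the first $m$ are fixed linear combinations of $\tau_1(s),\dots,\tau_m(s)$. At $r=t(1-m^{-1/2})\ge m^{c/2}-1$, the function $s\mapsto K_s(r)$ is thus within $2\sqrt me^{-\sqrt m}$ of such a combination.

Gibbs' inequality, applied to $Q\in\mathcal Q_m$, now gives
$$\Delta_m\le\mathrm{KL}(P_0\|f_r\nu_0)+4\sqrt me^{-\sqrt m},$$
where $f_r(s)\propto e^{K_s(r)}$ is the Gaussian smoothing of $f$. For $r\ge1$,
$$|\log(f_r/f)(s)|\le Cr^{-1/2}+C\exp\{-cr\operatorname{dist}(s,\partial S)^2\},$$
with the last term absent when there is no boundary. The divergence is therefore $O(r^{-1/2})$. Small $m$ are covered by $\Delta_m\le-h(P_0)$.

On $[0,1]$, $\tau_1$ is quadratic. For $k\ge2$, $\tau_k(s)$ is the $k$th cumulant of $X^2-2sX$, a polynomial of degree at most $k$. So $\mathcal Q_m$ contains every law that shares the first $m$ moments of $P_0$.

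If $\log f$ is not a polynomial of degree at most $m$, some bounded function is orthogonal to those polynomials but not to $\log f$. Adding a small multiple of it to $f$, with the right sign, increases the entropy. This proves a).

For b), take $f(s)=1+L_{m+1}(2s-1)/\{2(m+1)(m+2)\}$, with $L_{m+1}$ the Legendre polynomial. Then $|f'|\le1/2\le f$ and $\nu_0\in\mathcal Q_m$. Hence $\Delta_m=-h(P_0)\ge c\int(f-1)^2\ge cm^{-5}$. ∎

### S5 Proof of Theorem 2

We use Prokhorov's theorem (see Bally and Caramellino, 2016, Theorem 2.2). For i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some convolution power has a nonzero absolutely continuous part.

**Lemma 3.** *Let $Q\in\mathcal Q_m$ have finite entropy and be equivalent to $\nu_0$, and let $Q^{\otimes p}(B_p)\to1$. With probability tending to one,*
$$\nu\{y\in B_p:\ |\kappa_k(y)-\kappa_k(Y)|\le p^{-m}\text{ for }k\le m\}\ge e^{p\,h(Q)-o(p)}.$$

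*Proof.* The map $T=(\tau_k-\bar\tau_k)_{k\le m}$ is Lipschitz. Let $E$ be the span of its values and $r=\dim E$. The case $r=0$ needs only the last paragraph of the proof.

For each proper subspace of $E$, the range of $dT_s$ leaves that subspace on a set of positive measure. Otherwise some $\langle a,T\rangle$ with $0\ne a\in E$ would be constant on the connected space $S$, and hence zero, which is impossible.

By Fubini's theorem and induction, the map $(s_1,\dots,s_r)\mapsto\sum_iT(s_i)$ has a surjective differential on a set of positive measure. By the coarea formula, the $r$th convolution power of the law of $T$ has an absolutely continuous part on $E$, under both $P_0$ and $Q$.

Thus $p^{-1/2}\sum_jT(y_j)$ converges in total variation to a nondegenerate centred normal law on $E$ under both product measures. Consequently, events determined by this sum whose $Q^{\otimes p}$-probability tends to zero also have $P$-probability tending to zero.

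By the law of large numbers we may shrink $B_p$ so that the density of $Q^{\otimes p}$ is at most $e^{-p\,h(Q)+o(p)}$ on it. Divide the range of $(\kappa_1,\dots,\kappa_m)$ into $O(p^{m(m+1)})$ cubes of side $p^{-m}$. Discard the cubes of $Q^{\otimes p}$-mass below $p^{-m(m+1)-1}$, and those in which $B_p$ carries less than half of the mass. The discarded mass is at most $O(1/p)+2Q^{\otimes p}(B_p^c)\to0$. So $Y$ falls in a retained cube with probability tending to one, and the claim follows. ∎

Mixing with $P_0$ and using concavity of $h$ shows that $\Delta_m(\gamma)$ is approached by laws $Q$ to which Lemma 3 applies.

Put $\mathcal B_\epsilon=\{y:|\kappa_k(y)/p-\bar\tau_k|\le\epsilon\text{ for }k\le m\}$. Sanov's theorem and Varadhan's lemma, with upper semicontinuity of $h$ on the compact set of laws on $S$, give
$$\lim_{\epsilon\to0}\limsup_p\frac1p\log\int_{\mathcal B_\epsilon}e^{-p\gamma I_{m+1}(\kappa_{m+1}(y)/p)}\,\nu(dy)\le h(P_0)+\Delta_m(\gamma). \tag{8}$$

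Let $\hat{\mathcal B}_\epsilon$ be the same set with $\hat\kappa_k$ in place of $\kappa_k$. For $n\gg p^{m-1}$, Lemma 1 gives
$$\mathbb P(Y\in\hat{\mathcal B}_\epsilon)\to1,\qquad \mathbb E\,\nu(\hat{\mathcal B}_\epsilon)\le\nu(\mathcal B_{2\epsilon})+C\exp(-c\epsilon^2np^{2-m}), \tag{9}$$
and the last term is smaller than every exponential in $p$.

Suppose first that $m\ge2$ or $\gamma>0$. Then Theorem 1 applies with $J=m+2$, and we evaluate $v_n(Y)$. We have $\kappa_k(Y)/p\to\bar\tau_k$ in probability. Hence, with probability tending to one, $n\mathcal K(Y,y)/p$ tends to infinity uniformly outside $\mathcal B_\epsilon$. Also, uniformly in $y$,
$$n\mathcal K(Y,y)/p\ge\gamma I_{m+1}(\kappa_{m+1}(y)/p)-o_P(1).$$
By (8), $p^{-1}\log v_n(Y)\le h(P_0)+\Delta_m(\gamma)+o_P(1)$.

Conversely, apply Lemma 3 with $B_p=\{y:|\kappa_{m+1}(y)-pQ\tau_{m+1}|\le p^{2/3}\}$. On the resulting set, $n\mathcal K(Y,y)/p=\gamma I_{m+1}(Q\tau_{m+1})+o_P(1)$ uniformly. Optimizing over $Q$ gives the matching lower bound.

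If $m=1$ and $\gamma=0$, the upper bound follows from (8) and (9). The lower bound follows because $V_n$ is nonincreasing in $n$ and $\Delta_1(\gamma)\to\Delta_1$ as $\gamma\to0$.

For superpolynomial $n$, use (8), (9) and $\Delta_m\to0$. In the other direction $V_n\ge e^{p\,h(P_0)-o(p)}$, because the density of $P$ is at most $e^{-p\,h(P_0)+o(p)}$ on a set of probability tending to one. ∎

### S6 Proof of Theorem 3

Given the training data, the values of $\hat\kappa_k$ at $Y_1,\dots,Y_n,Y$ are exchangeable. Hence
$$\mathbb P(Y\notin\hat C)\le\sum_k\frac{2r_k}{n+1}\le\alpha.$$
By (9), the fraction of calibration points outside $\hat{\mathcal B}_\epsilon$ is $o_P(1)$, while $r_k/n$ has a positive limit. So $\hat C_m\subset\hat{\mathcal B}_{2\epsilon}$ with probability tending to one. Now apply (8), (9) and Markov's inequality. ∎

### S7 Proof of Theorem 4

Fix a small $\epsilon>0$ and let $\ell=\lfloor\epsilon p\rfloor$. Constants may depend on $\epsilon$. A *swap* of $y$ exchanges $y_{2j-1}$ and $y_{2j}$ for some of the indices $j\le\ell$. Put
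$$e_j=\operatorname{Var}\{\rho^2(y_{2j-1},X)-\rho^2(y_{2j},X)\},\qquad\Gamma(y)=\sum_{j\le\ell}e_j.$$

**Lemma 4.** *Suppose that $\Gamma(y)\ge c\ell$ and $|\kappa_k(y)-\kappa_k(\omega)|\le p^{-m}$ for $k\le m$. Then some swap of $y$ lies in $\mathcal T(\omega)$ with probability $1-o(1)$, uniformly in $y$ and $\omega$.*

*Proof.* View the training data as an array with rows $Z_i$.

*Step 1: a random swap.* For a row $z$, let
$$\xi_j(z)=\rho^2(y_{2j-1},z_{2j-1})+\rho^2(y_{2j},z_{2j}).$$
Let $g_j$ be $\xi_j$ minus its value after exchanging $z_{2j-1}$ and $z_{2j}$. Then $|g_j|\le2$, $\mathbb Eg_j=0$ and $\mathbb E\xi_jg_j=e_j$.

Split the other $p-2\ell$ coordinates into $m$ nearly equal blocks $B_1,\dots,B_m$, and put
$$w_{il}=p^{-1/2}\sum_{j\in B_l}\{\rho^2(y_j,Z_{ij})-\tau_1(y_j)\},\qquad\psi_i=\prod_{l=1}^mw_{il},$$
$$\theta_i=\lambda p^{-m/2}\psi_i\,1\{|\psi_i|\le\log^mp\}.$$
The number $\lambda=O(1)$ is chosen in Step 3. The $w_{il}$ are sub-Gaussian, with variances $\sigma_l^2\ge c$.

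Let $R_j=\sum_i\theta_ig_j(Z_i)$, and let $R_j'$ be $R_j$ clipped to $[-1,1]$. Independently for each $j$, keep the $j$th pair of $y$ with probability $(1+R_j')/2$ and exchange it otherwise.

The distances from the resulting swap to the $Z_i$ equal the distances from $y$ to the rows $\tilde Z_i$ of the array with the corresponding columns exchanged. An exchange preserves the law of a pair of columns and changes the sign of $R_j$. So, given the block coordinates, the pairs of columns of $\tilde Z$ are independent, with densities $1+R_j'$ relative to their original law.

*Step 2: the law of two rows.* For large $p$ we have $\sum_i\theta_i^2\le p^{-\eta/2}$. By Hoeffding's inequality, the conditional mean of $|R_j-R_j'|$ is at most $Ce^{-cp^{\eta/2}}$.

Up to a total variation error smaller than every power of $p$, two distinct rows $i,k$ of $\tilde Z$ therefore have conditionally independent pairs with densities
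$$1+\theta_ig_j(z_i)+\theta_kg_j(z_k)\ge1/2. \tag{10}$$
Every expectation below is a sum of polynomially bounded terms involving at most two rows. We may thus compute under (10).

Put $U_i=\{d^2(y,\tilde Z_i)-\kappa_1(\omega)\}/\sqrt p$. Under (10), the conditional mean of the pair contribution is shifted by $\theta_i\Gamma/\sqrt p$. This is $O(1)$ for $m\ge2$ and $O(|w_{i1}|)$ for $m=1$. Hence $U_i$ is uniformly sub-Gaussian.

*Step 3: matching the characteristic function.* Let $\Phi$, $\Phi_y$ and $\Phi_\omega$ be the characteristic functions of $U_1$, $(D_y-\kappa_1(\omega))/\sqrt p$ and $(D_\omega-\kappa_1(\omega))/\sqrt p$. We claim that $\lambda$ can be chosen so that
$$|\Phi(v)-\Phi_\omega(v)|\le|v|\,\tilde O(p^{-m/2})\qquad\text{for }|v|\le\log p. \tag{11}$$

Put $u=v/\sqrt p$, $a_j=\mathbb Ee^{iu\xi_j}$ and $b_j=\mathbb Eg_je^{iu\xi_j}$. Given the blocks, the pairs contribute the factor $\prod_j(a_j+\theta_1b_j)$. In the range of (11), $b_j/a_j=iue_j+O(u^2)$.

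For $m\ge2$ we have $p^{1-m}\le p^{-m/2}$, so
$$\prod_j(1+\theta_1b_j/a_j)=1+iu\theta_1\Gamma+v^2\tilde O(p^{-m/2}).$$
Removing the truncation in $\theta_1$ costs $|v|O(e^{-c\log^2p})$ in expectation. For each block, Taylor expansion gives
$$\mathbb E(w_{1l}e^{ivw_{1l}})=\{iv\sigma_l^2+O(v^2p^{-1/2})\}\,\mathbb Ee^{ivw_{1l}}.$$
By independence of the blocks,
$$\Phi(v)=\Phi_y(v)\Big\{1+\lambda\Gamma\,(iu)^{m+1}\prod_l\sigma_l^2\Big\}+|v|\tilde O(p^{-m/2}).$$
The cumulant expansion and (3) give
$$\Phi_\omega(v)=\Phi_y(v)\Big\{1+\frac{\kappa_{m+1}(\omega)-\kappa_{m+1}(y)}{(m+1)!}(iu)^{m+1}\Big\}+|v|\tilde O(p^{-m/2}).$$
Since $\Gamma\ge cp$, a bounded $\lambda$ makes the two leading terms equal.

For $m=1$, taking logarithms gives $\prod_j(1+\theta_1b_j/a_j)=e^{iu\theta_1\Gamma}+v^2\tilde O(p^{-1/2})$. Hence
$$\Phi(v)=\exp\big[-\tfrac12v^2\{\sigma_0^2+(1+\lambda\Gamma/p)^2\sigma_1^2\}\big]+|v|\tilde O(p^{-1/2}),$$
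where $\sigma_0^2=p^{-1}\sum_{j\le2\ell}\tau_2(y_j)\le\epsilon$. For small $\epsilon$, a bounded $\lambda$ makes the expression in braces equal to $\kappa_2(\omega)/p\ge c$. The function $\Phi_\omega$ has the same normal approximation. This proves (11).

*Step 4: a second moment bound.* Let $\hat G$ be the empirical distribution function of the $U_i$, and let $G_\omega$ be the distribution function with characteristic function $\Phi_\omega$. Put $\chi(v)=\mathbb Ee^{iv(U_1-U_2)}-|\Phi(v)|^2$. Separating the diagonal terms and using Plancherel's identity,
$$\mathbb E\int(\hat G-G_\omega)^2\le\frac Cn+\int\frac{|\Phi(v)-\Phi_\omega(v)|^2+|\chi(v)|}{v^2}\,dv. \tag{12}$$

Given the blocks, the $j$th pair contributes the factor $|a_j|^2+\theta_1b_j\bar a_j+\theta_2a_j\bar b_j$ to $\mathbb Ee^{iv(U_1-U_2)}$. Replacing each such factor by $(a_j+\theta_1b_j)\overline{(a_j+\theta_2b_j)}$ produces $|\Phi(v)|^2$, because the blocks of the two rows are independent.

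The two factors differ by $\theta_1\theta_2|b_j|^2$, and $|b_j|\le C\min(|u|,1)$. By (7) and the lower bound in (10), both have modulus at most $e^{-c\min(u^2,1)}$, as does $a_j+\theta_1b_j$. Since $\mathbb E|\theta_1|\le Cp^{-m/2}$, telescoping gives
$$|\chi(v)|\le Cp^{-m}\min(v^2,p)\,e^{-c\min(v^2,p)}.$$

For $|v|>\log p$, both $|\Phi|$ and $|\Phi_\omega|$ are at most $e^{-c\log^2p}$. With (11), the integral in (12) is $\tilde O(p^{-m})=o(1/n)$.

*Step 5: conclusion.* The empirical distribution function of the similarly standardized squared distances from $\omega$ also has mean squared $L^2$ distance $O(1/n)$ from $G_\omega$. With probability $1-o(1)$, the two empirical distribution functions are thus within $\sqrt{\log n/n}$ in $L^2$, and both samples lie in $[-C\sqrt{\log n},C\sqrt{\log n}]$.

By the Cauchy–Schwarz inequality their $W_1$ distance is $O(n^{-1/2}\log^{3/4}n)$. Since $\kappa_1(\omega)\ge cp$, the map $x\mapsto(\kappa_1(\omega)+x\sqrt p)^{1/2}$ is uniformly Lipschitz on that interval. Both conditions defining $\mathcal T(\omega)$ follow. ∎

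*Lower bounds in Theorem 4.* Take $Q$ as in Lemma 3. We have $e_j>0$ whenever $y_{2j-1}\ne y_{2j}$. So $B_p=\{\Gamma\ge c\ell\}$ has $Q^{\otimes p}$-probability tending to one for some $c>0$.

Lemma 3 provides a set of volume at least $e^{p\,h(Q)-o(p)}$, independent of the training data, to whose points Lemma 4 applies with $\omega=Y$. By Fubini's theorem and Markov's inequality, with probability tending to one at least half of this set has a swap in $\mathcal T(Y)$. There are $2^\ell$ swaps and each preserves $\nu$, so
$$\nu(\mathcal T(Y))\ge2^{-\ell-1}e^{p\,h(Q)-o(p)}.$$
Letting $\epsilon\to0$ and optimizing over $Q$ gives $\mathcal E(\mathcal T(Y))\ge\Delta_m-o_P(1)$.

For each $a>0$, the conditional probability given the data that $\mathcal E(\mathcal T(Y))<\Delta_m-a$ is then $o_P(1)$. So, with probability tending to one, a stable set contains a twin set of exponent at least $\Delta_m-a$.

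*Attainment.* With probability tending to one, the values $\{d^2(Y,Z_i)-\kappa_1(Y)\}/\sqrt p$ are all $O(\sqrt{\log n})$. For any twin $y$, the sorted values $\{d^2(y,Z_i)-\kappa_1(Y)\}/\sqrt p$ differ from the sorted values for $Y$ by at most $2\log n$, and by at most $2n^{-1/2}\log n$ on average. Hence, for $k\le m$,
$$|\hat\kappa_k(y)-\hat\kappa_k(Y)|\le\tilde O(p^{m/2}n^{-1/2})\le\sqrt p.$$
On this event $Y\in\hat C$ implies $\mathcal T(Y)\subset\hat C_m$, and only the first $m$ constraints of $\hat C$ are needed. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the calibration values, given the training data. It shows that these constraints hold with conditional probability at least $1-\alpha-o_P(1)$. So $\hat C_m$ is stable, and Theorem 3 shows that it attains the bound.

The same estimate gives $\mathcal T(Y)\subset\hat{\mathcal B}_\epsilon$ with probability tending to one, for every $\epsilon>0$. By (8) and (9), $\mathcal E(\mathcal T(Y))\le\Delta_m+o_P(1)$. ∎

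### S8 Proof of Theorem 5

By the law of large numbers, sets with $Q^{\otimes p}$-probability bounded away from zero have volume at least $e^{p\,h(Q)-o(p)}$.

*Part a).* Since $\tau_1$ is not constant, a small perturbation of a maximizer in $\mathcal Q_1$ gives a law $Q$ with $Q\tau_1<\bar\tau_1$ and $h(Q)\ge h(P_0)+\Delta_1-\epsilon$. Fix $b$ between $Q\tau_1$ and $\bar\tau_1$, and draw $y\sim Q^{\otimes p}$ independently. By Hoeffding's inequality,
$$\max_id^2(y,Z_i)<pb<\min_id^2(Y,Z_i)$$
except with probability $2ne^{-cp}\to0$.

With probability tending to one, $\tilde C$ therefore contains a point satisfying the right inequality. By monotonicity it contains every $y$ satisfying the left one. Hence $Q^{\otimes p}(\tilde C)\to1$ in probability.

*Part b).* Put $a(y)=\{\kappa_1(y)-p\bar\tau_1\}/\sqrt p$ and $r(y)=\{\kappa_2(y)/p\}^{1/2}$.

The variables $d(y,Y)-\sqrt{\kappa_1(y)}$ are uniformly sub-Gaussian. Thus $W_1(\hat F_y,F_y)$ has mean $O(n^{-1/2})$, and its martingale differences are sub-Gaussian on the scale $1/n$. For large $n$ it exceeds $\epsilon$ with probability at most $e^{-cn\epsilon^2}$. Since $n\gg p$, the set of $y$ where this happens has expected volume smaller than every exponential in $p$ and can be ignored.

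Let $G,G'$ be independent standard normal variables. By the central limit theorem and the delta method, uniformly for $|a(y)|\le A$, the profile $F_y$ is within $o(1)$ in $W_1$ of the law of
$$\sqrt{p\bar\tau_1}+\frac{a(y)+r(y)G}{2\sqrt{\bar\tau_1}}.$$
By uniform integrability, the $\hat F_{Z_j}$ have the same approximation on average, with $r=\sqrt{\bar\tau_2}$. The zero self-distance contributes only $O(\sqrt p/n)$. The empirical law of the $a(Z_j)$ converges in $W_1$ to $N(0,\sigma^2)$.

So, uniformly over the remaining $y$ with $|a(y)|\le A$, the cost is within $\epsilon+o_P(1)$ of $\Psi(a(y),r(y))$, where
$$\Psi(a,r)=\frac{\mathbb E\,|a-\sigma G'+(r-\sqrt{\bar\tau_2})G|}{2\sqrt{\bar\tau_1}}.$$
For $|a(y)|>A$, comparison of means shows that the cost is at least $cA-C-o_P(1)$.

The function $\Psi$ is even in $a$ and strictly increasing in $|a|$. The conformal threshold therefore converges in probability to $t=\Psi(\sigma z,\sqrt{\bar\tau_2})$. A direct calculation shows that $\Psi(0,r)\le t$ exactly when $|r-\sqrt{\bar\tau_2}|\le b_\alpha\sigma$.

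For large $A$, accepted points thus satisfy $|a(y)|\le A$ and, up to an error that vanishes with $\epsilon$, this constraint on $r(y)$. Sanov's theorem gives the upper bound.

For the lower bound, mix a maximizer with a little of $P_0$, so that the constraint becomes strict. Under the resulting $Q^{\otimes p}$, $r(y)\to\sqrt{Q\tau_2}$, and $a(y)$ lies in any fixed neighbourhood of zero with probability bounded below. For a small enough neighbourhood, all such points outside the ignored set are accepted. ∎

## References

Alweiss, R., Y. P. Liu and M. Sawhney (2021). Discrepancy minimization via a self-balancing walk. *Proc. STOC*.

Bally, V. and L. Caramellino (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22. arXiv:1407.0896.

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Barvinok, A. and N. Barvinok (2021). More on zeros and approximation of the Ising partition function. arXiv:2005.11232.

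Biroli, G. and M. Mézard (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Cholaquidis, A., E. Joly and L. Moreno (2026). Conformal robust set estimation. arXiv:2604.18441.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications*. Springer.

Dubey, P., Y. Chen and H.-G. Müller (2024). Metric statistics: Exploration and inference for random objects with distance profiles. *Ann. Stat.* 52, 757–792.

Ghorbani, B., S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Stat.* 49.

Hall, P., J. S. Marron and A. Neeman (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Ser. B* 67.

Izbicki, R., G. Shimizu and R. B. Stern (2022). CD-split and HPD-split: Efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23(87).

Lei, J., J. Robins and L. Wasserman (2013). Distribution-free prediction sets. *J. Amer. Statist. Assoc.* 108, 278–287.

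Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Qiu, R., F. Yao and Z. Yu (2026). Metric conformal prediction via the conditional expected local radius. arXiv:2610.31336.

Tibshirani, R. J., R. F. Barber and A. Ramdas (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.

Vovk, V., A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.* 14.

Yan, J. and X. Zhang (2023). Kernel two-sample tests in high dimensions: Interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110.

Zhou, H. and H.-G. Müller (2024). Conformal inference for random objects. arXiv:2405.00294.
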